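\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{{\cal M}}
\newcommand{\Mh}{\widehat{\cal M}_q}
\newcommand{\N}{{\cal N}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Spacing noise and the rate-optimal bandwidth for Pickands screening of the extreme value index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoshida and Umezu proposed screening the covariates of an extreme value index by a kernel-weighted Pickands estimator with a large bandwidth $h$, and left the choice of $h$ open. This paper determines the bandwidths for which their procedure works. Let $k$ be the tail sample size, let $q$ of the $p$ covariates be retained, and suppose that $\ell=\log(p/q)\to\infty$ and $\ell=o(k)$. We assume a von Mises condition on the response and that all but $q/2$ covariates are independent noise. The estimated utility contains a Brownian term generated by the spacings of the order statistics, and this term can perform the screening by itself. A covariate whose first two moments shift by $\Delta$ in the tail is retained with probability tending to one if $\Delta\gg \ell/h^2+h^2/k$. When its population utility is negligible, this condition is also necessary. The rate-optimal bandwidth is therefore of order $(k\ell)^{1/4}$, which is outside the range of the existing theory, and no procedure can handle shifts of smaller order. For a fixed continuous positive index with a unique maximizer and a uniformly Pareto-type tail, this bandwidth gives sure screening without any minimum signal condition. The price is that covariates affecting only the scale can be retained as well.
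\end{abstract}

\section{Introduction}

The extreme value index (EVI) determines how fast the tail of a distribution decays, and its estimation is a basic problem of extreme value theory; see de Haan and Ferreira~\cite{dHF}. The estimator of Pickands~\cite{Pi} uses three order statistics and applies to an index of either sign. When the tail depends on covariates, the order statistics can be replaced by kernel quantile estimators, as in Daouia et al.~\cite{DGG}. Parametric regression for the index was studied by Wang and Tsai~\cite{WT}, and penalized methods for high-dimensional tail regression were developed by Sasaki et al.~\cite{STW} and Chen and Zhou~\cite{CZ}.

Without a parametric model, a large set of covariates has to be reduced first. Following the sure independence screening (SIS) of Fan and Lv~\cite{FL}, Yoshida and Umezu~\cite{YU} ranked the covariates by the distance between a conditional Pickands estimator and the ordinary one. Their distinctive choice was to let the bandwidth $h$ diverge. They assumed that the rescaled population utility of every active covariate exceeds a multiple of $k^{-\eta}$, where $k$ is the intermediate sequence and $0<\eta<1/2$. Their uniform bound for $p$ utilities is then informative when
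\begin{equation}\label{old}
h^4\log p=o(k^{1-2\eta}).
\end{equation}
In this bound, a larger bandwidth is always worse. In their simulation, however, the selection rates first rise and then fall as $h$ grows. They did not attempt to optimize $h$, and we know of no later theory for its choice.

In this paper, we find the bandwidths for which the procedure succeeds. Suppose that $q$ covariates are retained, and let $\ell=\log(p/q)$. We work with a fixed number of evaluation points, a von Mises condition on the response, and $\ell\to\infty$, $\ell=o(k)$. Let $\Delta_j$ measure how far the first two moments of the $j$th covariate move when the response is extreme. If all but $q/2$ covariates are independent noise, the $j$th covariate is retained with probability tending to one whenever
\begin{equation}\label{new}
\Delta_j\gg\rho_n(h):=\frac{\ell}{h^2}+\frac{h^2}{k}.
\end{equation}
No population signal is required. When that signal is below the noise level, (\ref{new}) is also necessary. The function $\rho_n$ is minimized at $h=(k\ell)^{1/4}$, where it equals $2(\ell/k)^{1/2}$, and no procedure works uniformly for shifts of smaller order. The minimizer does not depend on the unknown $\Delta_j$. Since it satisfies $h^4\gg k$, it is excluded by (\ref{old}).

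A key feature of this result is that it rests on sampling error. The kernel weights move each of the three quantiles across a block of spacings. The Pickands contrast nearly cancels the means of the three displacements, but it cannot cancel their fluctuations. For a noise covariate the blocks are much shorter. Thus, an active covariate can be ranked high because its estimated utility is noisier than those of its competitors.

Large bandwidths have been studied in regression by Eguchi et al.~\cite{EKP} and Moriyama~\cite{Mo}. Feng et al.~\cite{FWS} screened covariates according to whether they favor a small or an infinite bandwidth. Those papers treat smooth kernel averages, which have no spacing term. The fluctuation used here is of the kind that produces the remainder of Bahadur~\cite{Ba} and Kiefer~\cite{Ki}, and the variance of the spacing estimator of Bloch and Gastwirth~\cite{BG}. Yang~\cite{Ya1,Ya2} showed that covariates concentrate at the maximizers of the EVI when the response is extreme, and that this weakens tail index regression and homogeneity tests. Here the same concentration supplies the shift $\Delta_j$. Our lower bound for arbitrary procedures is a standard Fano-type argument. What is new is the role of the spacing term in screening and the resulting necessary and sufficient conditions on $h$.

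The rest of the paper proceeds as follows. Section 2 describes the screening procedure. Section 3 gives its asymptotic properties and the optimal bandwidth. Section 4 treats examples, including the simulation model of \cite{YU}. Section 5 discusses limitations. All proofs are in the Appendix.

\section{Sure independence screening with a large bandwidth}

\subsection{Conditional Pickands estimator}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X=(X^{(1)},\ldots,X^{(p)})$ and each $X^{(j)}$ is uniform on $[0,1]$. The distribution may depend on $n$. Write $S_0(y)=P(Y\ge y)$ and $U_0(t)=\sup\{y:S_0(y)\ge1/t\}$. Put $r_a=2^{a-1}k$ for $a=1,2,3$. The Pickands functional of a tail quantile function $U$ is
\[
{\cal P}(U)=\frac1{\log2}\log\frac{U(n/r_1)-U(n/r_2)}{U(n/r_2)-U(n/r_3)}.
\]
For a kernel $K$ and $z\in(0,1)$, define
\[
\hat S_j(y\mid z)=\frac{\sum_iK((z-X_i^{(j)})/h)I(Y_i\ge y)}{\sum_iK((z-X_i^{(j)})/h)},\qquad
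\hat U_j(t\mid z)=\sup\{y:\hat S_j(y\mid z)\ge1/t\},
\]
and $\hat\gamma_j(z)={\cal P}(\hat U_j(\cdot\mid z))$. The choice $K\equiv1$ gives the ordinary Pickands estimator $\hat\gamma_0$. Replacing both sums by expectations gives $S_{j,h}$, $U_{j,h}$ and $\gamma_{j,k,h}(z)$. We also write $\gamma_{0,k}={\cal P}(U_0)$.

\subsection{Screening procedure}

Fix $N\ge2$ distinct points $z_1,\ldots,z_N\in(0,1)$, and let $\|f\|^2=N^{-1}\sum_if(z_i)^2$. The marginal utility of \cite{YU} is
\[
\hat d_j=\|\hat\gamma_j-\hat\gamma_0\|^2 .
\]
Covariates are selected by thresholding $\hat d_j$. For a prescribed size $q\ge2$, the largest such set with at most $q$ elements is
\[
\Mh=\bigl\{j:\#\{l:\hat d_l\ge\hat d_j\}\le q\bigr\}.
\]
The guideline in \cite{YU} is to take $q$ of order $k/\log k$. When $Y$ has a conditional EVI $\gamma(x)$ given $X=x$, we denote by $\M$ the set of coordinates on which $\gamma$ depends. Sure screening means that $P(\M\subseteq\Mh)\to1$.

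\vspace{3mm}
\noindent{\bf Remark.} In practice the covariates are transformed by their empirical distribution functions. All of our results remain valid for this version; see the end of the Appendix.

\subsection{Role of the bandwidth}

Two population quantities describe the $j$th covariate. The first is the \emph{Pickands signal}
\[
\theta_j(z)=h^2\{\gamma_{j,k,h}(z)-\gamma_{0,k}\}.
\]
Thus $\|\theta_j\|^2$ is the rescaled population utility of \cite{YU}, except that we center at $\gamma_{0,k}$ rather than at its limit. This removes the need for a bias condition.

To define the second, let $\kappa=K''(0)/2$ and
\[
\varphi_z(x)=h^2\left\{\frac{K((z-x)/h)}{E[K((z-X^{(1)})/h)]}-1\right\},\qquad
\psi_z(x)=x^2-\tfrac13-2z(x-\tfrac12).
\]
Under condition (A2) below, $\varphi_z=\kappa\psi_z+O(h^{-2})$ on $[0,1]$, together with two derivatives. The \emph{tail shift} is
\[
\Delta_j=\max_{a,i}|b_{j,a}(z_i)|,\qquad b_{j,a}(z)=E[\varphi_z(X^{(j)})\mid Y\ge U_0(n/r_a)].
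\]
Up to constant factors and an error $O(h^{-2})=o(\rho_n(h))$, it is the largest distance of the first two tail moments of $X^{(j)}$ from $(1/2,1/3)$. We always have $\|\theta_j\|\le C\Delta_j$. However, $\theta_j$ is a contrast between the three tail levels, and it can vanish while $\Delta_j$ stays away from zero.

The following heuristic explains (\ref{new}). The weights move a quantile by about $k\Delta_j/h^2$ order statistics. Hence $k(\hat\gamma_j-\hat\gamma_0)$ has a variance of at least this order. For the $q$th most extreme noise covariate, the move is about $(k\ell)^{1/2}/h^2$ order statistics, or one order statistic if that number is smaller than one. The $j$th covariate therefore wins if $k\Delta_j/h^2\gg k\ell/h^4+1$, which is (\ref{new}).

\section{Asymptotic properties}

Throughout, we suppose that, as $n\to\infty$,
\[
k\to\infty,\quad k/n\to0,\quad h\to\infty,\quad \ell=\log(p/q)\to\infty,\quad \ell/k\to0 .
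\]
A covariate index $j$ may depend on $n$. We use the following conditions.

\begin{enumerate}
\item[(A1)] $S_0$ is continuous. The function $V(t)=U_0(ne^t/k)$ is twice continuously differentiable on $[-2,1]$ with $V'>0$, and $V''/V'\to\gamma_0\in\mathbb R$ uniformly on this interval.
\item[(A2)] $K$ is even and four times continuously differentiable near zero, with $K(0)=1$ and $K''(0)\ne0$.
\item[(A3)] There is a set $\N$ of at least $p-q/2$ indices such that $\max_{l\in\N}\Delta_l=O((\ell/k)^{1/2})$.
\item[(A4)] There is a set $\N$ of at least $p-q/2$ indices such that $Y$ and the $X^{(l)}$, $l\in\N$, are mutually independent.
\end{enumerate}

For a fixed distribution, the limit in (A1) is the von Mises condition $tU_0''(t)/U_0'(t)\to\gamma_0-1$. Condition (A2) is the kernel condition of \cite{YU}. Condition (A3) allows arbitrary dependence among the covariates, and it is all that is needed for our sufficient condition. Condition (A4) implies (A3) and is used for the converse results.

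Define
\[
(c_1,c_2,c_3)=\frac{\gamma_0}{(2^{\gamma_0}-1)\log2}\,\bigl(2^{\gamma_0},\,-2^{\gamma_0}-1,\,1\bigr),
\]
where $\gamma_0/(2^{\gamma_0}-1)$ is read as $1/\log2$ if $\gamma_0=0$. The first theorem identifies the spacing term.

\begin{theorem}\label{expansion}
Suppose that {\rm(A1)} and {\rm(A2)} hold. On a suitable probability space, there are independent two-sided standard Brownian motions $B_1,B_2,B_3$, not depending on $j$, such that for $z\in\{z_1,\ldots,z_N\}$,
\[
\sqrt k\,h^2\{\hat\gamma_j(z)-\hat\gamma_0\}
=\sqrt k\,\theta_j(z)+hG_j(z)+o_P(h\Delta_j^{1/2})+O_P(1+h^2/\sqrt k),
\]
where
\[
G_j(z)=\sum_{a=1}^32^{(1-a)/2}c_aB_a(b_{j,a}(z)).
\]
\end{theorem}

The largest variance among the $G_j(z_i)$ is of exact order $\Delta_j$. Under (\ref{old}) and the signal condition of \cite{YU}, the term $hG_j$ is negligible beside $\sqrt k\,\theta_j$. The next theorem shows that it is enough for screening on its own.

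\begin{theorem}\label{sufficient}
Suppose that {\rm(A1)}--{\rm(A3)} hold. Let ${\cal A}$ be a set of $s=s_n\ge1$ covariates such that
\[
\frac{\min_{j\in{\cal A}}\Delta_j}{\{s\log(es)\}^2\,\rho_n(h)}\to\infty .
\]
Then $P({\cal A}\subseteq\Mh)\to1$.
\end{theorem}

For comparison with (\ref{old}), let $s$ be bounded and $\|\theta_j\|^2\ge Ck^{-\eta}$ on ${\cal A}$. With $h^4=k\ell$, Theorem \ref{sufficient} requires only $\ell=o(k^{1-\eta})$, for any $\eta<1$. If the $\Delta_j$ stay away from zero, it requires only $\ell=o(k)$, however small the $\theta_j$ are.

We now turn to the converse. The behavior changes at $h^4\asymp k\ell$. Let
\[
\sigma^2=\sum_{a,a'}c_ac_{a'}2^{1-\max(a,a')}
=\frac{\gamma_0^2(2^{2\gamma_0+1}+1)}{4\{(2^{\gamma_0}-1)\log2\}^2},
\]
which is the asymptotic variance of the Pickands estimator. Let $\lambda>0$ be $\kappa^2\sigma^2/N$ times the largest eigenvalue of the covariance matrix of $(\psi_{z_i}(X^{(1)}))_{i\le N}$.

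\begin{theorem}\label{below}
Suppose that {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold and that $h^4/(k\ell)\to0$. Define
\[
\Pi_j(u)=P\bigl(\|\sqrt k\,\theta_j+hG_j\|^2>2u\lambda\ell\bigr).
\]
Then, for every $t\in(0,1)$,
\[
\Pi_j(1+t)-o(1)\le P(j\in\Mh)\le\Pi_j(1-t)+o(1).
\]
\end{theorem}

\begin{theorem}\label{above}
Suppose that {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold and that $\liminf h^4/(k\ell)>0$. Then $P(j\in\Mh)\to1$ if and only if $k\Delta_j/h^2\to\infty$.
\end{theorem}

Theorem \ref{above} describes oversmoothing. The Pickands signal plays no part in it. If the quantiles move by only a bounded number of order statistics, then, with positive probability, a fixed proportion of the noise covariates obtain at least the same utility through rounding. Combining the two regimes gives the following criterion for every diverging bandwidth.

\begin{theorem}\label{criterion}
Suppose that {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold.
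\begin{enumerate}
\item[\rm(i)] If $k\|\theta_j\|^2/\ell\to0$, then $P(j\in\Mh)\to1$ if and only if $\Delta_j/\rho_n(h)\to\infty$. If in addition $h^4=o(k\ell)$ and $h^2\Delta_j=o(\ell)$, then $P(j\in\Mh)\to0$.
\item[\rm(ii)] If $k\|\theta_j\|^2/\ell\to\infty$, then $P(j\in\Mh)\to1$ if and only if $k\Delta_j/h^2\to\infty$.
\end{enumerate}
\end{theorem}

Finally, we compare bandwidths and procedures. Consider all sequences of distributions that satisfy (A1) and (A4) and have a conditional EVI with $|\M|$ bounded and $\min_{j\in\M}\Delta_j\ge\delta_n$. A \emph{selection rule} is any function of the whole sample that returns at most $q$ indices. We call it \emph{sure at level $\delta_n$} if it retains $\M$ with probability tending to one along every such sequence.

\begin{theorem}\label{optimal}
Suppose that {\rm(A2)} holds. There is a constant $c_0>0$, depending only on $K$ and $z_1,\ldots,z_N$, such that the following hold for $0<\delta_n\le c_0$.
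\begin{enumerate}
\item[\rm(i)] $\Mh$ is sure at level $\delta_n$ if and only if $\delta_n/\rho_n(h)\to\infty$.
\item[\rm(ii)] No selection rule is sure at level $\delta_n$ if $\delta_n\le c_0(\ell/k)^{1/2}$.
\end{enumerate}
Consequently, $\Mh$ attains the optimal rate $(\ell/k)^{1/2}$ if and only if $h\asymp(k\ell)^{1/4}$.
\end{theorem}

At level $\delta_n$, the admissible bandwidths form the window $\ell/\delta_n\ll h^2\ll k\delta_n$. This window closes at the same order of $\delta_n$ at which screening becomes impossible for every rule. Its geometric center is $h^2=(k\ell)^{1/2}$ for every $\delta_n$, so that one bandwidth serves all signal levels.

\section{Examples}

\subsection{An index with a unique maximizer}

The condition on $\Delta_j$ follows from a simple property of the EVI function. Let $X_\M$ be the vector of active covariates.

\begin{theorem}\label{unique}
Suppose that {\rm(A1)}--{\rm(A3)} hold, that $|\M|=s$ and the distribution of $(Y,X_\M)$ do not depend on $n$, and that $X_\M$ has support $[0,1]^s$. Suppose that $\gamma$ is continuous and positive on $[0,1]^s$ with a unique maximizer, and that
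\[
\frac{\log P(Y\ge y\mid X_\M=x)}{\log y}\to-\frac1{\gamma(x)},\qquad y\to\infty,
\]
uniformly in $x$. Then $\liminf\Delta_j>0$ for every $j\in\M$, and sure screening holds whenever $\ell\ll h^2\ll k$.
\end{theorem}

No monotonicity or differentiability of $\gamma$ is needed, and the maximizer may lie anywhere in the cube.

\subsection{The simulation model of Yoshida and Umezu}

The simulation in \cite{YU} uses
\begin{equation}\label{sim}
P(Y\ge y\mid X=x)=\frac{1.2\,y^{-\alpha(x)}}{1+0.2\,y^{-\alpha(x)}},\quad y\ge1,\qquad
\alpha(x)=\frac1{\gamma(x)}=2e^{x^{(1)}+\cdots+x^{(4)}}.
\end{equation}
Here the Pickands signal tends to zero, although the index is fixed.

\begin{theorem}\label{simulation}
Consider {\rm(\ref{sim})} with independent covariates and $q\ge8$, and suppose that {\rm(A2)} holds. Then {\rm(A1)} holds with $\gamma_0=1/2$, and for $j\le4$,
\[
\Delta_j\asymp1,\qquad \theta_j(z)=\frac{\kappa(3z-2/3)+o(1)}{\log^2(n/k)}.
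\]
If $\ell\gg k/\log^4(n/k)$, sure screening holds if and only if $\ell\ll h^2\ll k$. If $\ell\ll k/\log^4(n/k)$, it holds if and only if $h^2\ll k$.
\end{theorem}

For instance, let $k=\lfloor\sqrt n\rfloor$ and $\ell\sim k/\log n$. By Theorem \ref{criterion}(i), every diverging bandwidth with $h^4=o(k)$ loses each active covariate with probability tending to one. The bandwidth $(k\ell)^{1/4}$ retains all four.

The window $\ell\ll h^2\ll k$ remains sufficient for the autoregressive Gaussian copula used in \cite{YU}, provided that $q\ge C\log n$ for a large constant $C$. This is verified after the proof of Theorem \ref{simulation}.

\subsection{A scale covariate}

The spacing term does not distinguish the index from the scale. Let $Y=f(X^{(1)})Y_0$, where $f:[0,1]\to[1,2]$ is strictly increasing and $P(Y_0\ge y)=1/y$ for $y\ge1$. Suppose that $Y_0$ and all covariates are independent. The EVI is constant.

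For $y\ge2$, both $S_0(y)$ and $S_{1,h}(y\mid z)$ are multiples of $1/y$. Hence $\theta_1=0$ for large $n$. In the tail, $X^{(1)}$ has a density proportional to $f$, whose mean exceeds $1/2$, so that $\Delta_1\asymp1$. By Theorem \ref{sufficient}, this inactive covariate is retained whenever $\ell\ll h^2\ll k$.

By Theorem \ref{expansion}, if $h^2=o(k)$, then $kh^2\hat d_1$ converges in distribution to a positive random variable. Thus $h^4\hat d_1$ has exact order $h^2/k$, although the population utility is zero. In particular, the deviation bound of order $k^{-\eta}$ in Theorem 2 of \cite{YU} cannot be extended to $k^{1-\eta}\ll h^2\ll k$.

\section{Discussion}

We obtained necessary and sufficient conditions on the bandwidth for Pickands screening among independent noise covariates. The bandwidth $(k\ell)^{1/4}$ is rate optimal in terms of the tail shift, and at this bandwidth the minimum signal condition on the population utility can be dropped. The two terms of $\rho_n(h)$ agree qualitatively with the rise and fall of the selection rates reported in \cite{YU}.

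The results have three limitations. First, they are asymptotic. They determine the order of $h$ but not its constant, they do not cover a fixed bandwidth, and we have not run simulations. Second, Theorem \ref{sufficient} requires the number of active covariates to be smaller than a power of the signal-to-noise ratio, whereas the threshold result of \cite{YU} allows exponentially many under its signal condition.

Third, at the optimal bandwidth the utility responds to any sufficiently large tail shift, whether or not the index causes it. In this regime it detects the same covariates, up to the order of the signal, as a direct comparison of tail moments. This suits a first-stage screen, but a high rank is not evidence that a covariate affects the EVI. It would be useful to know whether a smoothed version of the Pickands functional can separate the two effects at such bandwidths.

\subsection*{Appendix: Proofs of Theorems}

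Put $\ep=h^{-2}$. The letter $C$ denotes a positive constant that may change between occurrences and does not depend on $n$, $j$ or $x$. All statements are for large $n$, and $z$ ranges over $z_1,\ldots,z_N$. If $m<r$, the sum $\sum_{i=r}^{m-1}$ means $-\sum_{i=m}^{r-1}$.

The variables $W_i=S_0(Y_i)$ are uniform. Let $W_{(1)}<\cdots<W_{(n)}$ be their order statistics, and let the subscript $[i]$ refer to the observation with the $i$th largest response. Define
\[
T_m=\log\frac{k}{nW_{(m)}},\qquad E_m=m(T_m-T_{m+1}),\qquad \tau_a=\log\frac k{r_a}.
\]
Then $Y_{[m]}=V(T_m)$ almost surely. By R\'enyi's representation \cite{Re}, $E_1,\ldots,E_{n-1}$ are independent standard exponential variables. Let
\[
\Phi(t_1,t_2,t_3)=\frac1{\log2}\log\frac{V(t_1)-V(t_2)}{V(t_2)-V(t_3)},
\]
so that $\gamma_{0,k}=\Phi(\tau)$ and $\hat\gamma_0=\Phi(T_{r_1},T_{r_2},T_{r_3})$.

\begin{lemma}\label{basic}
On the cube of half-width $1/4$ centered at $\tau$, the first and second derivatives of $\Phi$ are bounded uniformly in $n$. If $t_n\to\tau$, then $\nabla\Phi(t_n)\to(c_1,c_2,c_3)$. Moreover, for $1\le x\le\sqrt k$,
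\[
P\bigl(|T_{r_a}-\tau_a|>C\sqrt{x/k}\bigr)\le Ce^{-x}.
\]
\end{lemma}

\begin{proof}
By (A1), $V'(t)/V'(0)\to e^{\gamma_0t}$ uniformly and $V''/V'(0)$ is bounded. The first two assertions follow by differentiating $\Phi$. The last is Bernstein's inequality for the binomial counts $\#\{i:W_i\le w\}$ at $w=(r_a/n)\exp(\pm C\sqrt{x/k})$.
\end{proof}

We next locate the weighted quantiles. Fix $j$ and $z$, and write $\varphi_i=\varphi_z(X_i^{(j)})$ and $\bar\varphi=n^{-1}\sum_i\varphi_i$. These variables are uniformly bounded and have mean zero. The kernel weights, normalized to have sum $n$, are $\omega_i=(1+\ep\varphi_i)/(1+\ep\bar\varphi)$. Put
\begin{equation}\label{D}
D(m)=\sum_{i\le m}(\omega_{[i]}-1)=\ep\,\frac{\sum_{i\le m}\varphi_{[i]}-m\bar\varphi}{1+\ep\bar\varphi},
\end{equation}
and interpolate linearly between the integers. Then $D$ is $C\ep$-Lipschitz.

We have $\hat U_j(n/r_a\mid z)=Y_{[R_a]}$, where $R_a=R_{j,a}(z)$ is the ceiling of the solution of $m+D(m)=r_a$. Hence, for every real $m\in[0,n]$,
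\begin{equation}\label{R}
R_a=\bigl\lceil m+\{r_a-m-D(m)\}(1+O(\ep))\bigr\rceil ,
\end{equation}
and $\hat\gamma_j(z)=\Phi(T_{R_1},T_{R_2},T_{R_3})$.

For the population version, let $g(w)=E[\varphi_1I(W_1\le w)]$, which is $C$-Lipschitz. Let $w_a=w_{j,a}(z)$ solve $w+\ep g(w)=r_a/n$, and put $\tau_a^*=\log\{k/(nw_a)\}$. Since $S_{j,h}=S_0+\ep g(S_0)$, we have $\gamma_{j,k,h}(z)=\Phi(\tau^*)$.

\begin{lemma}\label{index}
We have
\[
nw_a-r_a=-r_a\ep b_{j,a}(z)(1+O(\ep)).
\]
For $1\le x\le k$, with probability at least $1-Ce^{-x}$,
\[
R_a=\lceil nw_a+\zeta_a\rceil\quad\text{with}\quad|\zeta_a|\le C\ep\sqrt{kx}.
\]
\end{lemma}

\begin{proof}
The function $w+\ep g(w)$ has slopes $1+O(\ep)$. Its values at $r_a/n$ and $w_a$ differ by $\ep g(r_a/n)=\ep(r_a/n)b_{j,a}(z)$. This gives the first assertion.

Let $N_a=\#\{i:W_i\le w_a\}$. By Bernstein's inequality, with probability at least $1-Ce^{-x}$,
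\[
|N_a-nw_a|+\Bigl|\sum_{i=1}^n\varphi_iI(W_i\le w_a)-ng(w_a)\Bigr|\le C\sqrt{kx},\qquad |\bar\varphi|\le C\sqrt{x/n}.
\]
On this event, (\ref{D}) gives $|D(N_a)-n\ep g(w_a)|\le C\ep\sqrt{kx}$. By the Lipschitz property, the same bound holds with $D(nw_a)$ in place of $D(N_a)$. Since $r_a-nw_a=n\ep g(w_a)$, the assertion follows from (\ref{R}) with $m=nw_a$.
\end{proof}

In particular, $\tau^*-\tau=O(\ep\Delta_j)$, and so $\|\theta_j\|\le C\Delta_j$.

Lemma \ref{index} allows us to replace the random index $R_a$ by the deterministic index $m_a=\lceil nw_a\rceil$. For this reason, we need no assumption on the dependence between the spacings and the covariates. Define
\[
\xi_a=\sum_{i=r_a}^{m_a-1}\frac{E_i-1}{i},\qquad Z_j(z)=-k\sum_{a=1}^3\partial_a\Phi(\tau^*)\,\xi_a .
\]
Since $|m_a-r_a|\le k/4$, the three sums involve disjoint sets of spacings.

\begin{lemma}\label{linear}
For $1\le x\le\sqrt k$, with probability at least $1-Ce^{-x}$,
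\[
\bigl|k\{\hat\gamma_j(z)-\hat\gamma_0\}-k\ep\theta_j(z)-Z_j(z)\bigr|\le Cx(1+\ep\sqrt k).
\]
\end{lemma}

\begin{proof}
Each bound below holds with probability at least $1-Ce^{-x}$. By Lemma \ref{index}, $|R_a-m_a|\le B:=1+C\ep\sqrt{kx}$. Chernoff's bound for a sum of exponential variables then gives
\[
k|T_{R_a}-T_{m_a}|\le C\sum_{|i-m_a|\le B}E_i\le C(B+x)\le Cx(1+\ep\sqrt k).
\]
Put $\chi_a=T_{r_a}-\tau_a$. Since $\sum_{i=r_a}^{m_a-1}1/i=\log(nw_a/r_a)+O(1/k)$, we have
\[
T_{m_a}=\tau_a^*+\chi_a-\xi_a+O(1/k).
\]
Lemma \ref{basic} and Bernstein's inequality for exponential variables give $|\chi_a|+|\xi_a|\le C\sqrt{x/k}$. All of these perturbations are $o(1)$, so Lemma \ref{basic} applies. Taylor expansions at $\tau^*$ and at $\tau$ yield
\begin{align*}
\Phi(\tau^*+\chi-\xi)-\Phi(\tau+\chi)
={}&\ep\theta_j(z)-\nabla\Phi(\tau^*)\cdot\xi\\
&+\{\nabla\Phi(\tau^*)-\nabla\Phi(\tau)\}\cdot\chi+O(x/k).
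\end{align*}
The third term is $O(\ep\sqrt{x/k})$. Multiplying by $k$ completes the proof.
\end{proof}

The last two lemmas concern the noise covariates. Under (A4), the vectors $(X^{(l)}_{[1]},\ldots,X^{(l)}_{[n]})$, $l\in\N$, are independent, and each consists of independent uniform variables. Write
\[
A_{l,a}(z)=\sum_{i\le r_a}\varphi_z(X^{(l)}_{[i]}),\qquad \mu=\ep\sqrt{k\ell}.
\]
Note that $\mu=o(k)$.

\begin{lemma}\label{noise1}
Suppose that {\rm(A4)} holds and that $\mu\to\infty$. Fix $t\in(0,1)$. With probability tending to one, at most $q/2$ indices $l\in\N$ satisfy $kh^4\hat d_l>2(1+t)\lambda\ell$, and more than $q$ satisfy $kh^4\hat d_l>2(1-t)\lambda\ell$.
\end{lemma}

\begin{proof}
Call $l\in\N$ regular if $|A_{l,a}(z)|\le C_1\sqrt{k\ell}$ and $|\bar\varphi|\le C_1\sqrt{\ell/n}$ for all $a$ and $z$. For a large constant $C_1$, Hoeffding's inequality bounds the expected number of irregular indices by $Cpe^{-2\ell}=o(q)$.

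For regular $l$, (\ref{D}) and (\ref{R}) with $m=r_a$ give
\[
R_{l,a}(z)-r_a=-\ep A_{l,a}(z)+o(\mu)=O(\mu),
\]
uniformly in $l$. By Kolmogorov's maximal inequality,
\[
\max_{|m|\le C\mu}|r_a(T_{r_a}-T_{r_a+m})-m|=o_P(\mu).
\]
Hence Lemma \ref{basic} shows that, uniformly over regular $l$,
\[
\sqrt k\,h^2\{\hat\gamma_l(z)-\hat\gamma_0\}=H_l(z)+o_P(\sqrt\ell),\qquad
H_l(z)=k^{-1/2}\sum_a2^{1-a}c_aA_{l,a}(z).
\]

The vector $H_l=(H_l(z_i))_{i\le N}$ is a sum of $4k$ independent centered vectors of size $O(k^{-1/2})$. Its covariance matrix converges to $\Sigma=\kappa^2\sigma^2{\rm Cov}\{(\psi_{z_i}(X^{(1)}))_{i\le N}\}$. Since $\ell=o(k)$,
\[
\ell^{-1}\log E\exp(\sqrt\ell\,v^\top H_l)\to v^\top\Sigma v/2,\qquad v\in\mathbb R^N .
\]
The limit is finite and differentiable. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $H_l/\sqrt\ell$ satisfies the large deviation principle with speed $\ell$ and rate function equal to the convex conjugate of this limit. Thus, for fixed $u>0$,
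\[
P(\|H_l\|^2>2u\lambda\ell)=e^{-(u+o(1))\ell}.
\]
The number of $l\in\N$ for which this event occurs is binomial with mean $qe^{(1-u+o(1))\ell}$. Taking $u=1\pm t/2$ proves the lemma.
\end{proof}

For $\pi\in\{0,1\}^3$, say that $l$ has type $\pi$ if $R_{l,a}(z)=r_a+\pi_a$ for all $a$ and $z$.

\begin{lemma}\label{noise2}
Suppose that {\rm(A4)} holds and that $\mu=O(1)$. With probability tending to one, each type is taken by more than $q$ indices in $\N$.
\end{lemma}

\begin{proof}
We have $\ep\sqrt k=\mu/\sqrt\ell\to0$. By (\ref{D}) and (\ref{R}),
\[
R_{l,a}(z)-r_a=\bigl\lceil-\ep\sqrt k\,\{k^{-1/2}A_{l,a}(z)+o_P(1)\}\bigr\rceil .
\]
By the central limit theorem, the variables $k^{-1/2}A_{l,a}(z)$ converge jointly to $\kappa(\Xi_a-2z\Xi_a')$, where $(\Xi_a,\Xi_a')_{a\le3}$ is a nondegenerate Gaussian vector in $\mathbb R^6$. Consider the event that these limits are negative for all $z$ when $\pi_a=1$, and positive for all $z$ when $\pi_a=0$. It corresponds to a nonempty open subset of $\mathbb R^6$. Hence the probability of type $\pi$ stays away from zero. The types are independent over $l\in\N$, and $|\N|/q\to\infty$.
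\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Let $Q_a(m)=\sum_{i=r_a}^{r_a+m-1}(E_i-1)$ for $|m|\le k/4$. These are three independent two-sided random walks with unit variance. By Skorokhod's embedding, they can be coupled with independent two-sided Brownian motions $\tilde B_a$ so that
\[
Q_a(m)=\tilde B_a(m)+o_P(|m|^{1/2})+O_P(1)
\]
along every deterministic sequence $m$.

Take $m=m_a-r_a=-r_a\ep b_{j,a}(z)(1+O(\ep))+O(1)$. The variance of $r_a\xi_a-Q_a(m)$ is at most $C|m|^3/k^2=o(|m|)$. Therefore, by Lemma \ref{basic},
\[
Z_j(z)=-\sum_a2^{1-a}c_a\tilde B_a(-r_a\ep b_{j,a}(z))+o_P(\sqrt{k\ep\Delta_j})+O_P(1).
\]
With $B_a(u)=-(r_a\ep)^{-1/2}\tilde B_a(-r_a\ep u)$, the first term equals $\sqrt{k\ep}\,G_j(z)$. Insert this into Lemma \ref{linear} and multiply by $h^2/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sufficient}]
Let $\Lambda=\min_{j\in{\cal A}}\Delta_j/\rho_n(h)$ and $\nu=1+\mu$. Since $k\ep\rho_n(h)=1+\mu^2$,
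\begin{equation}\label{snr}
k\ep\Delta_j\ge\Lambda\nu^2/2,\qquad j\in{\cal A}.
\end{equation}
Choose $x=x_n$ such that $x/\log(es)\to\infty$ and $sx/\sqrt\Lambda\to0$. Since $\Lambda\le C\sqrt k$, we have $x\le\sqrt k$.

We first bound the competitors. Apply Lemma \ref{index} with $2\ell$ in place of $x$. By (A3), each $l\in\N$ satisfies $\max_{a,z}|R_{l,a}(z)-r_a|\le C_1\nu$ with probability at least $1-Ce^{-2\ell}$. The expected number of exceptions is $o(q)$. By Lemma \ref{basic} and $\nu=o(k)$, with probability tending to one, all the other $l\in\N$ satisfy
\[
k\hat d_l^{1/2}\le C\sum_a\sum_{|i-r_a|\le C_1\nu}E_i .
\]
The right-hand side does not depend on $l$ and is $O_P(\nu)$. At most $q/2$ indices lie outside $\N$. Hence, with probability tending to one, at most $q$ covariates satisfy $k\hat d_l^{1/2}>x\nu$.

Now let $j\in{\cal A}$, and choose $z$ at which $\Delta_j$ is attained. By Lemmas \ref{basic} and \ref{index}, $Z_j(z)$ is a linear combination of at least $C^{-1}k\ep\Delta_j$ independent variables $E_i-1$. The absolute values of its coefficients lie in $[C^{-1},C]$. The Berry--Esseen theorem gives
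\[
\sup_yP(|Z_j(z)-y|\le u)\le C(u+1)(k\ep\Delta_j)^{-1/2},\qquad u\ge0 .
\]
Since $1+\ep\sqrt k\le\nu$, Lemma \ref{linear} and (\ref{snr}) yield
\[
P(k\hat d_j^{1/2}\le x\nu)\le Ce^{-x}+Cx/\sqrt\Lambda .
\]
The sum of these bounds over $j\in{\cal A}$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{below}]
By passing to subsequences, we may assume that $h^2\Delta_j/\ell$ is bounded or tends to infinity.

In the second case, $\rho_n(h)\sim\ell/h^2$, so $P(j\in\Mh)\to1$ by Theorem \ref{sufficient}. Some coordinate of $hG_j$ has variance at least $C^{-1}h^2\Delta_j\gg\ell$, so $\Pi_j(1\pm t)\to1$ as well.

In the first case, Theorem \ref{expansion} gives
\[
(kh^4\hat d_j)^{1/2}=\|\sqrt k\,\theta_j+hG_j\|+o_P(\sqrt\ell).
\]
Apply Lemma \ref{noise1} with $t/2$. Outside an event of vanishing probability, $j$ is retained if $kh^4\hat d_j>2(1+t/2)\lambda\ell$, and it is discarded if $kh^4\hat d_j\le2(1-t/2)\lambda\ell$. The assertion follows.
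\end{proof}

\begin{proof}[Proof of Theorem \ref{above}]
Here $\rho_n(h)\asymp h^2/k$, so sufficiency follows from Theorem \ref{sufficient}.

For necessity, pass to a subsequence along which $k\ep\Delta_j$ is bounded and $nw_{j,a}(z)-r_a\to y_a(z)\in\mathbb R$ for all $a$ and $z$. Since $\ep\sqrt k\to0$, Lemma \ref{index} gives
\begin{equation}\label{round}
R_{j,a}(z)-r_a=\lceil y_a(z)+o_P(1)\rceil .
\end{equation}
Let $B=2+\max_{a,z}|y_a(z)|$. Uniformly over all $l$ and $z$ with $\max_a|R_{l,a}(z)-r_a|\le B$, Lemma \ref{basic} gives
\begin{equation}\label{finite}
k\{\hat\gamma_l(z)-\hat\gamma_0\}=-\sum_a2^{1-a}c_a\sum_{i=r_a}^{R_{l,a}(z)-1}E_i+o_P(1).
\end{equation}

For $u\in(0,\infty)^3$ and a small constant $e_0>0$, let ${\cal E}(u)$ be the following event. For each $a$,
\[
\bigl|2^{1-a}|c_a|E_{r_a}-u_a\bigr|\le e_0,\qquad E_i\le e_0\quad\text{whenever }0<|i-r_a|\le B.
\]
Its probability is a positive constant. The signs of the $c_a$ are $(+,-,+)$. Hence, on ${\cal E}(u)$, the absolute value of (\ref{finite}) is within $Ce_0+o_P(1)$ of
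\[
F_u(\pi)=|u_1\pi_1-u_2\pi_2+u_3\pi_3|,\qquad \pi_a=I(R_{l,a}(z)>r_a).
\]
For $u=(1,1,1)$, the unique maximizer of $F_u$ on $\{0,1\}^3$ is $(1,0,1)$. For $u=(1,3,1)$, it is $(0,1,0)$. In both cases the maximum exceeds every other value by at least one.

Suppose first that $y_a(z)\ne0$ for some $a$ and $z$. By (\ref{round}), $I(R_{j,a}(z)>r_a)=I(y_a(z)>0)$ with probability tending to one. The two maximizers are complementary, so one of them, say $\pi^*$, has a different $a$th coordinate. Take the corresponding $u$. On ${\cal E}(u)$, a covariate of type $\pi^*$ attains the maximum of $F_u$ at all $N$ points, whereas $j$ falls short by at least one at the point $z$. If $e_0$ is small enough, then every covariate $l$ of type $\pi^*$ satisfies $\hat d_l>\hat d_j$, except on an event of vanishing probability.

Suppose next that all $y_a(z)$ vanish. Then $R_{j,a}(z)-r_a\in\{0,1\}$ with probability tending to one. Take $u=(1,1,1)$ and $\pi^*=(1,0,1)$. At each $z$, covariate $j$ either uses exactly the same three order statistics as a covariate $l$ of type $\pi^*$, or has a smaller value of $|\hat\gamma_j(z)-\hat\gamma_0|$ on ${\cal E}(u)$. Hence $\hat d_l\ge\hat d_j$.

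In both cases, Lemma \ref{noise2} gives $P(j\notin\Mh)\ge P({\cal E}(u))-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
By passing to subsequences, we may assume that Theorem \ref{below} or Theorem \ref{above} applies. In the latter case $\rho_n(h)\asymp h^2/k$, and both equivalences are immediate. Suppose therefore that $h^4=o(k\ell)$, so that $\rho_n(h)\sim\ell/h^2$.

For (i), sufficiency follows from Theorem \ref{sufficient}. If $h^2\Delta_j/\ell$ is bounded along a subsequence, then $(\sqrt k\,\theta_j+hG_j)/\sqrt\ell$ converges along a further subsequence to a centered Gaussian vector. Such a vector gives positive mass to every ball around zero, so $\limsup\Pi_j(1/2)<1$ along this subsequence. If $h^2\Delta_j/\ell\to0$, the limit is zero and $\Pi_j(1/2)\to0$.

For (ii), we have $\Delta_j\ge C^{-1}\|\theta_j\|\gg(\ell/k)^{1/2}$, so $k\Delta_j/h^2\to\infty$. Also $\Pi_j(3/2)\to1$. This is due to $\theta_j$ along subsequences where $h^2\Delta_j/\ell$ is bounded, and to $G_j$ along those where it diverges. Thus both sides of the equivalence hold.
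\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
(i) Sufficiency follows from Theorem \ref{sufficient}. For necessity, take independent covariates and a small $\beta=\beta_n>0$. For $y\ge1$, let
\[
P(Y\ge y\mid X=x)=\begin{cases}y^{-1},&x^{(1)}\ge\beta,\\ y^{-k},&x^{(1)}<\beta.\end{cases}
\]
Then $\M=\{1\}$ and $S_0(y)=(1-\beta)y^{-1}+\beta y^{-k}$. The relevant values of $y$ are of order $n/k\to\infty$. There, the second term and its first two derivatives are smaller than those of the first term by a factor $O(\beta e^{-k})$. Hence (A1) holds with $\gamma_0=1$. The function $S_{1,h}(\cdot\mid z)$ has the same form, so $\theta_1=O(h^2e^{-k})$. Moreover,
\[
b_{1,a}(z)=-\frac{1+o(1)}{1-\beta}\int_0^\beta\varphi_z(x)\,dx
=-\kappa\beta\{z-1/3+O(\beta)+o(1)\}.
\]
Since $N\ge2$, we have $\Delta_1\asymp\beta$ when $\beta$ is below a small constant. If $c_0$ is small, we can therefore choose $\beta$ so that $\delta_n\le\Delta_1\le C\delta_n$.

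Suppose that $\delta_n/\rho_n(h)$ is bounded along a subsequence. Along a further subsequence, either $h^2\ge k$ or $h^2<k$. Sure screening fails by Theorem \ref{above} in the first case, and by Theorem \ref{criterion}(i) in the second.

(ii) Let $u=n/(8k)$ and $\beta=(\ell/k)^{1/2}/2$. Under $P_j$, let the covariates be independent and let
\[
P(Y\ge y\mid X=x)=\begin{cases}y^{-1},&1\le y\le u,\\ u^{-1}(y/u)^{-\alpha},&y>u,\end{cases}
\qquad \alpha=1+\beta(x^{(j)}-1/2).
\]
Then $\M=\{j\}$. Since $e^2<8$, the range of $V$ in (A1) lies above $u$. Since $\beta\to0$, (A1) holds with $\gamma_0=1$. At the level $r_1$, the density of $X^{(j)}$ in the tail is proportional to $e^{-\beta vx}$ with $v\to\log8$. Therefore
\[
b_{j,1}(z)=-\beta\{\kappa(1-2z)(\log8)/12+o(1)\}.
\]
As $N\ge2$, it follows that $\Delta_j\ge c_0(\ell/k)^{1/2}$ if $c_0$ is small.

Let $P_0$ be the model with $\beta=0$. The Kullback--Leibler divergence between the laws of the samples is
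\[
\frac nu\,E[\log\alpha+1/\alpha-1]\le8k\,E[(\alpha-1)^2/\alpha]\le k\beta^2=\ell/4 .
\]
For any selection rule $\widehat{\cal S}$, there is an index $j$ with $P_0(j\in\widehat{\cal S})\le q/p=e^{-\ell}$. The data processing inequality for this event gives
\[
\ell\,P_j(j\in\widehat{\cal S})-\log2\le\ell/4.
\]
Thus $P_j(j\in\widehat{\cal S})\le1/4+o(1)$.

The last assertion holds because $\rho_n(h)=O((\ell/k)^{1/2})$ if and only if $h^4\asymp k\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
The concentration step follows the argument in Yang~\cite[Section 2.4]{Ya1}. Let $x^*$ be the maximizer, and let $\alpha=1/\gamma$. Outside a given neighborhood ${\cal O}$ of $x^*$, we have $\alpha\ge\alpha(x^*)+3t$ for some $t>0$. On a set of positive probability, $\alpha\le\alpha(x^*)+t$. The uniform tail condition then gives
\[
P(X_\M\notin{\cal O}\mid Y\ge y)\le Cy^{-t}
\]
for large $y$. Hence $b_{j,a}(z)\to\kappa\psi_z(x^*_j)$ for $j\in\M$.

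If $\psi_z(x_j^*)$ vanished at two different values of $z$, we would have both $x_j^*=1/2$ and $(x_j^*)^2=1/3$. This is impossible, so $\liminf\Delta_j>0$. Theorem \ref{sufficient} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{simulation}]
Fix $j\le4$. At $y=e^v$, the function (\ref{sim}) equals $1.2e^{-v\alpha(x)}+O(e^{-4v})$, and the error keeps this order when differentiated in $v$. For $f\in C^2[0,1]$, the measure $f(x^{(j)})\,dx$ induces on $u=x^{(1)}+\cdots+x^{(4)}$ the density
\[
\int_0^uf(x)\frac{(u-x)^2}{2}\,dx=\frac{f(0)u^3}{6}+\frac{f'(0)u^4}{24}+O(u^5),\qquad u\le1 .
\]
Since $\alpha=2e^u$, Watson's lemma gives
\[
e^{2v}E[f(X^{(j)})I(Y\ge e^v)]=\frac{C_1}{v^4}\left\{f(0)\Bigl(1+\frac{C_2}v\Bigr)+\frac{f'(0)}{2v}+O(v^{-2})\right\}.
\]
Here $C_1>0$ and $C_2$ do not depend on $f$, and the error is uniform over bounded subsets of $C^2[0,1]$. Differentiating under the integral sign and applying the lemma again shows that the expansion can be differentiated twice.

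Let $L(v)=-\log S_0(e^v)$ and $b(v)=E[\varphi_z(X^{(j)})\mid Y\ge e^v]$. We obtain
\[
L'(v)\to2,\qquad v^2L''(v)\to-4,\qquad b(v)=\varphi_z(0)+o(1),\qquad v^2b'(v)=-\varphi_z'(0)/2+o(1).
\]
Furthermore, $\varphi_z(0)\to\kappa(z-1/3)$ and $\varphi_z'(0)\to-2\kappa z$. In particular, $\Delta_j\asymp1$.

Put $L_\ep=L-\log(1+\ep b)$, which equals $-\log S_{j,h}(e^v\mid z)$. For $t\in[-2,1]$, let $v_0(t)$ and $v_\ep(t)$ be the points at which $L$ and $L_\ep$ equal $t+\log(n/k)$. Both are asymptotic to $\frac12\log(n/k)$. Since $V=e^{v_0}$,
\begin{equation}\label{vm}
V''/V'=1/L'(v_0)-L''(v_0)/L'(v_0)^2\to1/2,
\end{equation}
which is (A1). Uniformly in $t$, we have $v_\ep-v_0=\ep\{\varphi_z(0)/2+o(1)\}$. Therefore
\[
L_\ep'(v_\ep)-L'(v_0)=\ep v_0^{-2}\{-2\varphi_z(0)+\varphi_z'(0)/2+o(1)\}.
\]
Taking reciprocals of the two derivatives gives
\[
v_\ep'(t)-v_0'(t)=\ep\,\frac{\kappa(3z-2/3)+o(1)}{\log^2(n/k)} .
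\]

The Pickands functional of $e^{v(\cdot)}$ equals $\log_2\{(e^{I_1}-1)/(1-e^{-I_2})\}$, where $I_a=v(\tau_a)-v(\tau_{a+1})$. On the diagonal $I_1=I_2$ it equals $I_1/\log2$, so its two partial derivatives there sum to $1/\log2$. Both increments tend to $(\log2)/2$. Passing from $v_0$ to $v_\ep$ changes each of them by $\log2$ times the last display. This proves the formula for $\theta_j$.

Since $N\ge2$, we have $\|\theta_j\|\asymp\log^{-2}(n/k)$. The remaining assertions follow from Theorem \ref{criterion}.
\end{proof}

\noindent{\bf The correlated design.} Suppose that (\ref{sim}) holds and that $X^{(l)}$ is the normal probability transform of $Z^{(l)}$, where $Z$ is a standard Gaussian autoregression with fixed coefficient $\varrho\in(0,1)$. Up to exponentially small errors, $L'$ and $-L''$ are the mean and variance of $\alpha(X)$ under the tilt $e^{-v\alpha}$. These tend to $2$ and $0$, so (\ref{vm}) gives (A1).

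For $l>4$, the Markov property and the Lipschitz continuity of $\varphi_z$ give
\[
|E[\varphi_z(X^{(l)})\mid Y,Z^{(4)}]|\le C\varrho^{\,l-4}(1+|Z^{(4)}|).
\]
The mean of $|Z^{(4)}|$ given an event of probability at least $1/n$ is $O(\sqrt{\log n})$. Thus $\Delta_l\le k^{-1/2}$ for $l\ge C\log n$. Condition (A3) holds when $q\ge2C\log n$, and Theorem \ref{unique} applies.

\vspace{3mm}
\noindent{\bf Rank-transformed covariates.} By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-x}$, the rank transformation changes all values of a given covariate by at most $\sqrt{x/n}$. It then changes $D(m)$, for $m\le8k$, by at most
\[
C\ep k\sqrt{x/n}=o(\ep\sqrt{kx}).
\]
The function $D$ remains $C\ep$-Lipschitz, and the independence over $l\in\N$ is preserved. Hence the proofs of Lemmas \ref{index}--\ref{noise2} go through, with this event for $x=2\ell$ added to the definition of a regular index. The theorems use the sample covariates only through these lemmas.

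\end{document}
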